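# The Price of Unbiased Least-Squares Temporal Difference with Lambda-Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Conventional LSTD(λ) corrects the truncated returns at the end of a trajectory, and Uncorrected LSTD(λ) does not. In a stateless process, the correction buys exact unbiasedness at a cost in variance that is worth a bounded number of transitions. We ask what exact unbiasedness costs for general Markov reward processes, features, and λ. We measure the price at step $T$ by the expected number of further transitions observed plus the suitably scaled excess mean squared error. If the learner can recognize returns to its initial state, the price is $O(1)$. If it sees only features and rewards, as LSTD(λ) does, and the process starts in steady state, the worst-case price is $\sqrt T$ up to a logarithmic factor. In this case we also determine, up to such a factor, the tradeoff between the two parts of the price. If the learner sees only features and rewards and the process starts at a fixed state, the worst-case price is infinite. The lower bounds hold for every λ and discount factor, with ten states and one feature.

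## 1 Introduction

Least-squares temporal difference, LSTD(λ), learns a value function by solving a linear system built from one trajectory (Bradtke and Barto 1996; Boyan 2002). At step $T$, the returns in this system are truncated. Boyan's LSTD(λ) completes them by bootstrap, while the Uncorrected LSTD(λ) of Osogami (2020) leaves them truncated.

Osogami compares the two in a stateless process. There Boyan's estimator is unbiased at every step, and its variance is larger by the factor $1+\frac{2\gamma}{(1-\gamma)T}+o(\frac1T)$. Unbiasedness thus costs about $2\gamma/(1-\gamma)$ transitions, however long the trajectory is.

With more states, the bootstrap correction does not give unbiased weights. In fact, no estimator confined to $T$ transitions does (Section 3.4). We therefore allow an estimator to observe a random number of further transitions, and we ask how many transitions exact unbiasedness costs in general. The question matters when estimates from many independent runs are averaged, because averaging reduces variance but not bias.

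The answer depends on two things. The first is what the estimator sees. We call it *feature-based* if it sees only features and rewards, and *state-aware* if it also sees one bit per step, which tells whether the current state is the initial state. The second is how the process starts. We prove that the price, defined in Section 2, is as follows.

| | Steady-state start | Fixed initial state |
|---|---|---|
| State-aware | $O(1)$ (Theorem 1) | $O(1)$ (Theorem 1) |
| Feature-based | $O(\sqrt T)$ and $\Omega(\sqrt T/\log^{3/2}T)$ (Theorems 2 and 4) | $\infty$ (Theorem 3) |

The upper bounds hold for every finite ergodic process. They need no knowledge of its mixing time or conditioning, and the value function need not be linear in the features. The lower bounds are worst cases over a three-parameter family on which the upper bounds hold uniformly.

### 1.1 Related work

The bias of tabular value estimators is studied by Singh and Sutton (1996) and Mannor et al. (2007). Grünewälder and Obermayer (2011) derive the minimum variance unbiased estimator for tabular episodic problems. These works do not treat function approximation.

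For least-squares regression, Dereziński, Warmuth, and Hsu (2022) obtain unbiased estimators by volume sampling, and Kahalé (2024) by randomizing averaged stochastic gradient descent. Both rely on independent draws from the input distribution. Unbiased estimators of steady-state means (Glynn and Rhee 2014; Jacob, O'Leary, and Atchadé 2020) simulate coupled copies of a chain, which a passive observer cannot do. Asmussen, Glynn, and Thorisson (1992) show that exact steady-state *samples* cannot in general be extracted from a trajectory. We are not aware of earlier lower bounds on the cost of unbiased *estimation* of the kind in Theorems 3 and 4.

Our upper bounds use known devices. Random truncation of a series is due, in this form, to McLeish (2011) and Rhee and Glynn (2015). The exchangeability of the replications completed within a time budget is exploited by Pathak (1976) and Glynn and Heidelberger (1990). Theorem 2 applies the construction of Blanchet and Glynn (2015), with probabilities tuned to our criterion. That criterion is a version of the deficiency of Hodges and Lehmann (1970).

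Our lower bounds build on the sequential information identity of Wolfowitz (1947). They also use second-order scores, as in Bhattacharyya (1946), and average over a parameter, as in the van Trees inequality (Gill and Levit 1995).

## 2 Settings

Consider an ergodic Markov reward process on a finite state space, with transition matrix $\mathbf P$, steady-state distribution $\boldsymbol\pi$, and discount factor $0<\gamma<1$. The law of $(r_{t+1},s_{t+1})$ given the past depends only on $s_t$. Rewards are bounded, and $\mathbf r$ is the vector of their means. The matrix $\boldsymbol\Phi$ of feature vectors has full column rank $k$, and $\boldsymbol\phi_t\equiv\boldsymbol\phi(s_t)$.

Fix $0\le\lambda\le1$ and $\alpha>0$. Let $\beta\equiv\lambda\gamma$, $w_0\equiv1$, and $w_j\equiv-(\gamma-\beta)\beta^{j-1}$ for $j\ge1$. Uncorrected LSTD(λ) gives $\boldsymbol\theta_T\equiv(\alpha\mathbf I+\mathbf A_T)^{-1}\mathbf b_T$, where

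$$
\mathbf A_T\equiv\sum_{0\le t\le u<T}w_{u-t}\,\boldsymbol\phi_t\boldsymbol\phi_u^\top,\qquad
\mathbf b_T\equiv\sum_{0\le t\le u<T}\beta^{u-t}\,\boldsymbol\phi_t\,r_{u+1}.\tag{1}
$$

The term indexed by $(t,u)$ is $O(\gamma^{u-t})$. Our target is $\boldsymbol\theta^\star\equiv\bar{\mathbf A}^{-1}\bar{\mathbf b}$, the common limit of Boyan's, Uncorrected, and Mixed LSTD(λ) (Osogami 2020), where

$$
\bar{\mathbf A}\equiv\sum_{j\ge0}w_j\,\boldsymbol\Phi^\top\mathrm{Diag}(\boldsymbol\pi)\,\mathbf P^j\boldsymbol\Phi,\qquad
\bar{\mathbf b}\equiv\sum_{j\ge0}\beta^j\,\boldsymbol\Phi^\top\mathrm{Diag}(\boldsymbol\pi)\,\mathbf P^j\mathbf r .
$$

We write $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $k$, $\gamma$, $\alpha$, the bounds on features and rewards, the mixing time, $\min_s\pi_s$, and the smallest eigenvalue of $\boldsymbol\Phi^\top\mathrm{Diag}(\boldsymbol\pi)\boldsymbol\Phi$.

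Because $\sum_{j\ge1}|w_j|\le\gamma$, the Cauchy-Schwarz inequality gives

$$
\mathbf x^\top\mathbf A_T\,\mathbf x\ge(1-\gamma)\sum_{t<T}(\boldsymbol\phi_t^\top\mathbf x)^2,\qquad
\mathbf x^\top\bar{\mathbf A}\,\mathbf x\ge c\|\mathbf x\|^2.\tag{2}
$$

Hence $\|(\alpha\mathbf I+\mathbf A_T)^{-1}\|\le1/\alpha$ on every path, and $\boldsymbol\theta_T$ has all moments. This is why we take Uncorrected LSTD(λ) as the reference. For $\lambda=0$, the same positivity underlies pathwise LSTD (Lazaric, Ghavamzadeh, and Munos 2012). We need the following routine estimates.

**Lemma 1.** *Let $\mathbf G_T\equiv\bar{\mathbf A}^{-1}(\mathbf b_T-\mathbf A_T\boldsymbol\theta^\star)$. There is $\sigma^2=O(1)$ such that the following hold for every initial distribution.*

*(i) Each of $\mathbf A_T-T\bar{\mathbf A}$, $\mathbf b_T-T\bar{\mathbf b}$, and $\sum_{t=1}^T1\{s_t=s\}-T\pi_s$ is within $O(1)$ of a martingale that starts at zero and has bounded increments.*

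*(ii) $\|\boldsymbol\theta_T-\boldsymbol\theta^\star-\mathbf G_T/T\|_2=O(1/T)$.*

*(iii) $\mathbb E\|\mathbf G_T\|^2=\sigma^2T+O(1)$ and $\mathbb E\|\boldsymbol\theta_T-\boldsymbol\theta^\star\|^2=\sigma^2/T+O(T^{-2})$.*

*Proof.* Each entry in (i) has the form $\sum_{u<T}f_u$, where $f_u$ collects the terms whose later index is $u$, minus their limiting mean. Each $f_u$ is bounded. For $j\le u$, it is within $O(\gamma^j)$ of a fixed function of transitions $u-j,\dots,u$. Let $\mathcal F_t$ be the history up to $s_t$. Taking $j$ to be half of the relevant gap and using geometric mixing, we find $\kappa<1$ such that, for $t\le u\le v$ and any such sequences $f,f',f''$,

$$
\begin{gathered}
|\mathbb E[f_u\mid\mathcal F_t]|\le C\kappa^{u-t},\qquad
|\mathbb E[f_tf'_u]-\Gamma_{u-t}|\le C\kappa^{\max(t,u-t)},\\
|\mathbb E[f_tf'_uf''_v]|\le C\kappa^{\max(u-t,v-u)}+C\kappa^{t+v-u}.
\end{gathered}
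$$

Here $\Gamma_j=O(\kappa^j)$ is the steady-state covariance. The first bound gives (i), with the martingale $\sum_{u\ge0}(\mathbb E[f_u\mid\mathcal F_T]-\mathbb E[f_u\mid\mathcal F_0])$. The second gives the first part of (iii). The third shows that a product of three entries has expectation $O(T)$.

By Azuma's inequality and (2), $(\alpha\mathbf I+\mathbf A_T)^{-1}$ is $O(1/T)$ in every $L^q$. So $\mathbf e\equiv\boldsymbol\theta_T-\boldsymbol\theta^\star$ is $O(T^{-1/2})$ in every $L^q$. Let $\mathbf G'\equiv\mathbf G_T-\alpha\bar{\mathbf A}^{-1}\boldsymbol\theta^\star$ and $\mathbf H\equiv\bar{\mathbf A}^{-1}(\alpha\mathbf I+\mathbf A_T-T\bar{\mathbf A})$, both of which are $O(\sqrt T)$ in every $L^q$. Then

$$
T\mathbf e=\mathbf G'-\mathbf H\mathbf e=\mathbf G'-\mathbf H\mathbf G'/T+\mathbf H^2\mathbf e/T .
$$

The first equality gives (ii). The second gives $T^2\,\mathbb E\|\mathbf e\|^2=\mathbb E\|\mathbf G'\|^2-2\,\mathbb E[\mathbf G'^\top\mathbf H\mathbf G']/T+O(1)=\sigma^2T+O(1)$. □

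An *estimator at step $T$* consists of a stopping time $\tau\ge T$ and an output $\tilde{\boldsymbol\theta}$ computed from what is seen by step $\tau$. Both may use independent randomization. A feature-based estimator sees $\boldsymbol\phi_0,r_1,\boldsymbol\phi_1,\dots,r_\tau,\boldsymbol\phi_\tau$. A state-aware estimator also sees the bits $1\{s_t=s_0\}$. The estimator is *unbiased* if $\mathbb E\tilde{\boldsymbol\theta}=\boldsymbol\theta^\star$. We define

$$
\text{lookahead}\equiv\mathbb E[\tau-T],\qquad
\text{excess}\equiv T^2\Big(\mathbb E\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^\star\|^2-\frac{\sigma^2}T\Big)_+ ,
$$

and call their sum the *price*. Since $\sigma^2/(T-n)\approx\sigma^2/T+n\sigma^2/T^2$, an excess of $n\sigma^2$ amounts to wasting $n$ transitions. By Lemma 1, Uncorrected LSTD(λ), which is biased, has price $O(1)$.

## 3 Unbiased LSTD(λ)

Algorithm 1 shows our two unbiased estimators. We derive and analyze them in Sections 3.1-3.3, and prove the lower bounds in Sections 3.4-3.5.

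> **(a) Shuffled estimator (state-aware)**
> 1. Observe $T$ transitions. Let $m$ be the number of completed tours from $s_0$ to $s_0$, or $1$ if there is none.
> 2. Repeat $T^2$ times independently: permute the first $m$ tours uniformly, leave the later tours in place, and evaluate $\mathbf Y$ in (4) with fresh randomization. Observe further tours only if they are needed.
> 3. Return the average of these replicas.
>
> **(b) Doubling estimator (feature-based), with a parameter $1\le\Lambda\le\sqrt T$**
> 1. Draw $j\ge1$ with probability $p_j\equiv(\Lambda/T)\,2^{-3j/2}$. With the remaining probability, return $\boldsymbol\theta_T$.
> 2. Observe up to step $2^jT$ and return $\boldsymbol\theta_T+\mathbf D_j/p_j$, with $\mathbf D_j$ in (10).
>
> Algorithm 1: Unbiased estimators of $\boldsymbol\theta^\star$ at step $T$.

### 3.1 Deriving the shuffled estimator

Condition on $s_0$, and let $0=t_0<t_1<\cdots$ be the times of the visits to $s_0$. Tour $X_i$ consists of the transitions $t$ with $t_{i-1}\le t<t_i$. The tours are i.i.d., and their lengths $\ell_i$ have exponential tails and mean $\mu\equiv1/\pi_{s_0}$.

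Let $\mathbf A_{i,l}$ and $\mathbf b_{i,l}$ be the sums of the terms in (1) over all $t\le u$ with $t$ in tour $i$ and $u$ in tour $i+l$. Such pairs have $u-t\ge l$. A tour visits $s$ on average $\mu\pi_s$ times. With the Markov property, these facts give

$$
\|\mathbf A_{i,l}\|+\|\mathbf b_{i,l}\|\le C\ell_i\gamma^l,\qquad
\sum_{l\ge0}\mathbb E\mathbf A_{1,l}=\mu\bar{\mathbf A},\qquad
\sum_{l\ge0}\mathbb E\mathbf b_{1,l}=\mu\bar{\mathbf b}.\tag{3}
$$

We first build an unbiased but noisy estimator from a few tours. Let $\omega=(J,K_1,K_2,\dots)$ consist of independent integers, with $\Pr(J\ge j)=j^{-7}$ for $j\ge1$ and $\Pr(K_j\ge l)=\gamma^l$ for $l\ge0$. Split the tours into consecutive blocks of sizes $K_1+1,K_2+1,\dots$. If block $j$ starts with tour $i$, let

$$
(\hat{\mathbf A}_j,\hat{\mathbf b}_j)\equiv\sum_{l=0}^{K_j}\gamma^{-l}(\mathbf A_{i,l},\mathbf b_{i,l}).
$$

These pairs are i.i.d. By (3), they have all moments and mean $(\mu\bar{\mathbf A},\mu\bar{\mathbf b})$. With $\eta_j\equiv j^{-1/2}$, let

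$$
\mathbf Y\equiv\sum_{j=1}^Jj^7\eta_j\,(\mathbf I-\eta_1\hat{\mathbf A}_1)\cdots(\mathbf I-\eta_{j-1}\hat{\mathbf A}_{j-1})\,\hat{\mathbf b}_j.\tag{4}
$$

For fixed $\omega$, this is a function $\mathbf Y^\omega$ of the first $N\equiv\sum_{j\le J}(K_j+1)$ tours. Note that $\mathbb EN^6=O(1)$.

**Lemma 2.** *$\mathbb E\mathbf Y=\boldsymbol\theta^\star$ and $\mathbb E\|\mathbf Y\|^4=O(1)$.*

*Proof.* By (2), $\mathbb E\|(\mathbf I-\eta\hat{\mathbf A}_i)\mathbf x\|^4\le(1-c\eta+C\eta^2)\|\mathbf x\|^4$ for $0<\eta\le1$. Applying this to one factor at a time, the $j$-th term of (4) has $L^4$ norm $O(e^{-c\sqrt j})$, which is summable.

The $j$-th term, including the indicator of $J\ge j$, has mean $\mathbf B_j\,\mu\bar{\mathbf b}$, where $\mathbf B_j\equiv\eta_j\prod_{i<j}(\mathbf I-\eta_i\mu\bar{\mathbf A})$. The products tend to zero, so $\sum_j\mathbf B_j\,\mu\bar{\mathbf A}$ telescopes to $\mathbf I$. Hence $\mathbb E\mathbf Y=\boldsymbol\theta^\star$. □

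Shuffling will reduce $\mathbf Y$, to first order, to an average of the total influence of one tour. This influence is

$$
\boldsymbol\psi\equiv\mathbb E_\omega\boldsymbol\psi^\omega,\qquad
\boldsymbol\psi^\omega(x)\equiv\sum_{i\le N}\big(\mathbb E[\mathbf Y^\omega\mid X_i=x]-\mathbb E\mathbf Y^\omega\big).
$$

**Lemma 3.** *We have $\|\boldsymbol\psi(X_1)\|\le C\ell_1$, and $v\equiv\mathbb E\|\boldsymbol\psi(X_1)\|^2$ satisfies $\mu v\le\sigma^2$.*

*Proof.* The estimator $\mathbf Y$ is affine in each pair $(\hat{\mathbf A}_j,\hat{\mathbf b}_j)$. The telescoping in Lemma 2 also works from index $j+1$. So averaging over $J$ and all the other blocks leaves a constant plus $\mathbf B_j(\hat{\mathbf b}_j-\hat{\mathbf A}_j\boldsymbol\theta^\star)$. We add the influences of the tours of block $j$, average over $K_j$, and use $\sum_j\mathbf B_j=(\mu\bar{\mathbf A})^{-1}$. With $\mathbf g_{i,l}\equiv\bar{\mathbf A}^{-1}(\mathbf b_{i,l}-\mathbf A_{i,l}\boldsymbol\theta^\star)$, the result is

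$$
\mu\,\boldsymbol\psi(x)=\sum_{l\ge0}\sum_{i=1}^{l+1}\big(\mathbb E[\mathbf g_{1,l}\mid X_i=x]-\mathbb E\mathbf g_{1,l}\big).\tag{5}
$$

The first claim now follows from (3).

Next, $\mathbf G_{t_n}=\sum_{i+l\le n}\mathbf g_{i,l}$. The projections $\mathbb E[\mathbf G_{t_n}\mid X_i]-\mathbb E\mathbf G_{t_n}$ are orthogonal for $i=1,\dots,n$. The $i$-th one equals $\mu\boldsymbol\psi(X_i)$, except for terms of (5) with $l\ge\min(i,n-i+1)$, which are geometrically small in $L^2$. Hence $\mathbb E\|\mathbf G_{t_n}\|^2\ge n\mu^2v-o(n)$.

By Lemma 1(i), $\|\mathbf G_{t_n}-\mathbf G_{\lfloor\mu n\rfloor}\|_2^2\le C(1+\mathbb E|t_n-\mu n|)=O(\sqrt n)$. So Lemma 1(iii) gives $\mathbb E\|\mathbf G_{t_n}\|^2=n\mu\sigma^2+o(n)$. Comparing the two estimates completes the proof. □

### 3.2 Price of the shuffled estimator

We use the Hoeffding decomposition (Lee 1990, Section 1.6). Let $\mathbf h$ be a square-integrable function of $N$ i.i.d. variables. For $j\ge N$, let $\mathbf U_j$ be its average over all ordered choices of $N$ distinct arguments among $X_1,\dots,X_j$. Then $\mathbf U_j-\mathbb E\mathbf h$ is an orthogonal sum of components of orders $r=1,\dots,N$. The first component is a sum of functions of single variables, and the others are orthogonal to all such functions. The $r$-th has squared norm $\zeta_r\binom Nr/\binom jr$, where the $\zeta_r\ge0$ do not depend on $j$ and $\sum_r\zeta_r\le\|\mathbf h\|_2^2$.

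**Theorem 1.** *For every initial distribution and every $T\ge1$, the shuffled estimator is unbiased. Its lookahead is $O(T^{-3})$, and its excess is $O(1)$.*

*Proof.* Let $\mathcal G_j$ consist of the events in the tours that are invariant under permutations of the first $j$ tours. Because $\{m=j\}\in\mathcal G_j$, the shuffled tours are again i.i.d. Each replica thus has the law of $\mathbf Y$, and the estimator is unbiased. The lookahead is at most $T^2\,\mathbb E(t_N-T)_+\le T^{-3}\,\mathbb Et_N^6=O(T^{-3})$.

Let $\mathbf Y_j\equiv\mathbb E[\mathbf Y\mid\mathcal G_j]$. Given the trajectory, the replicas are i.i.d. with mean $\mathbf Y_m$. So the mean squared error is at most $\mathbb E\|\mathbf Y_m-\boldsymbol\theta^\star\|^2+O(T^{-2})$.

The sequence $\mathbf Y_j$ is a reverse martingale, and it tends to $\boldsymbol\theta^\star$ by the Hewitt-Savage law. The indicator $I_j\equiv1\{m\le j\}=1\{t_{j+1}>T\}$ is $\mathcal G_{j+1}$-measurable. Orthogonality of the increments gives

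$$
\mathbb E\|\mathbf Y_m-\boldsymbol\theta^\star\|^2=\sum_{j\ge1}\mathbb E\big[I_j\|\mathbf Y_j-\mathbf Y_{j+1}\|^2\big].\tag{6}
$$

We split each increment as $\mathbf Y_j-\mathbf Y_{j+1}=\mathbf d_j+\mathbf e_j$. With $\bar{\boldsymbol\psi}_j\equiv\frac1j\sum_{i\le j}\boldsymbol\psi(X_i)$, the linear part is

$$
\mathbf d_j\equiv\bar{\boldsymbol\psi}_j-\bar{\boldsymbol\psi}_{j+1}=\big(\bar{\boldsymbol\psi}_{j+1}-\boldsymbol\psi(X_{j+1})\big)/j .
$$

Thus $\|\mathbf d_j\|_4=O(1/j)$. Also, $\mathbb E[\|\mathbf d_j\|^2\mid\mathcal G_{j+1}]$ is $j^{-2}$ times an empirical variance. It has mean $v/(j(j+1))$ and standard deviation $O(j^{-5/2})$.

The remainder is $\mathbf e_j=\mathbb E_\omega\mathbf e_j^\omega$, where

$$
\mathbf e^\omega_j\equiv\mathbb E[\mathbf R^\omega\mid\mathcal G_j]-\mathbb E[\mathbf R^\omega\mid\mathcal G_{j+1}],\qquad
\mathbf R^\omega\equiv\mathbf Y^\omega-\mathbb E\mathbf Y^\omega-\boldsymbol\psi^\omega(X_1).
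$$

If $j\ge N$, then $\mathbb E[\mathbf R^\omega\mid\mathcal G_j]$ is the sum of the Hoeffding components of $\mathbf Y^\omega$ of order at least two. So $\mathbf e_j^\omega$ is orthogonal to $\mathbf d_j$, and

$$
\|\mathbf e_j^\omega\|_2^2=\sum_{r=2}^N\zeta_r\frac{\binom Nr}{\binom jr}\,\frac r{j+1}\le\Big(\frac Nj\Big)^3\|\mathbf Y^\omega\|_2^2 .
$$

If $j<N$, then $\|\mathbf e_j^\omega\|_2\le\|\mathbf R^\omega\|_2\le2N\|\mathbf Y^\omega\|_2\le2N^3j^{-2}\|\mathbf Y^\omega\|_2$. By the Cauchy-Schwarz inequality, $\mathbb E_\omega[N^3\|\mathbf Y^\omega\|_2]=O(1)$. Therefore

$$
\|\mathbf e_j\|_2=O(j^{-3/2}),\qquad|\mathbb E[\mathbf d_j^\top\mathbf e_j]|=O(j^{-3}).\tag{7}
$$

Let $P_j\equiv\mathbb EI_j$. Writing $I_j=P_j+(I_j-P_j)$ and using (7) and Hölder's inequality, we get

$$
\mathbb E\big[I_j\|\mathbf d_j+\mathbf e_j\|^2\big]\le\frac{vP_j}{j(j+1)}+Cj^{-3}+Cj^{-5/2}\|I_j-P_j\|_4.\tag{8}
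$$

By Lemma 1(i) and Azuma's inequality, with $\bar m\equiv T/\mu$,

$$
\|I_j-P_j\|_4^4\le\min(P_j,1-P_j)\le Ce^{-c(j-\bar m)^2/T},\tag{9}
$$

and $P_j\le Ce^{-cT}$ for $j<\bar m/2$. By Lemma 2, each term of (6) with $j<\bar m/2$ is at most $CP_j^{1/2}$, so these terms are negligible. For the other terms we use (8) and $\sum_j\|I_j-P_j\|_4=O(\sqrt T)$, which follows from (9). This gives

$$
\mathbb E\|\mathbf Y_m-\boldsymbol\theta^\star\|^2\le v\sum_{j\ge1}\frac{P_j}{j(j+1)}+O(T^{-2})=v\,\mathbb E[1/m]+O(T^{-2}).
$$

Finally, $\frac1m=\frac1{\bar m}-\frac{m-\bar m}{\bar m^2}+\frac{(m-\bar m)^2}{m\bar m^2}$. Lemma 1(i) gives $\mathbb Em=\bar m+O(1)$ and $\mathbb E[(m-\bar m)^2/m]=O(1)$. So $\mathbb E[1/m]=\mu/T+O(T^{-2})$, and Lemma 3 completes the proof. □

### 3.3 Correcting without the state

A feature-based estimator cannot find the tours. In steady state, however, it can use the fact that intervals of equal length have the same law. Let $\boldsymbol\theta_{[a,b)}$ be Uncorrected LSTD(λ) run only on transitions $a,\dots,b-1$. Following Blanchet and Glynn (2015), let

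$$
\mathbf D_j\equiv\boldsymbol\theta_{[0,2n)}-\tfrac12\big(\boldsymbol\theta_{[0,n)}+\boldsymbol\theta_{[n,2n)}\big),\qquad n=2^{j-1}T.\tag{10}
$$

**Theorem 2.** *If $s_0\sim\boldsymbol\pi$, the doubling estimator is unbiased for every $T\ge1$. Its lookahead is at most $3\Lambda$, and its excess is $O(T/\Lambda)$. With $\Lambda=\sqrt T$, its price is $O(\sqrt T)$.*

*Proof.* The terms of (1) with $t<n\le u$ sum to $O(1)$. The linear terms given by Lemma 1(ii) therefore cancel in (10) up to $O(1/n)$, and $\|\mathbf D_j\|_2=O(2^{-j}/T)$. By stationarity, $\sum_j\mathbb E\mathbf D_j$ telescopes to $\boldsymbol\theta^\star-\mathbb E\boldsymbol\theta_T$. This proves unbiasedness.

The lookahead is at most $\sum_jp_j2^jT\le3\Lambda$. The mean squared error exceeds that of $\boldsymbol\theta_T$ by at most

$$
2\|\boldsymbol\theta_T-\boldsymbol\theta^\star\|_2\sum_j\|\mathbf D_j\|_2+\sum_j\frac{\|\mathbf D_j\|_2^2}{p_j}=O(T^{-3/2})+O\Big(\frac1{\Lambda T}\Big).
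$$

The claim follows from Lemma 1(iii) and $\Lambda\le\sqrt T$. □

### 3.4 Why does one bit matter?

We now construct a family $\mathcal H$ of processes on which every unbiased feature-based estimator is expensive. Its parameters are $|p|\le\frac12$, $0\le\delta\le\frac14$, and $0\le\rho\le\frac12$. The process carries a hidden sign $h\in\{\pm1\}$ and repeats rounds of three phases. Let $c_{+1}\equiv2$ and $c_{-1}\equiv1$.

1. In the idle phase, the feature is $0$. At each step, the process leaves this phase with probability $\frac12$. When it leaves, it draws $x\in\{\pm1\}$ with mean $p+\delta h$.
2. For one step, the feature is $c_x$.
3. For one step, the feature is $-\beta c_x$. Then $h$ is flipped with probability $(1-\rho)/2$, and the process becomes idle.

Every reward is $1$. The chain has ten states and is ergodic, and its positive transition probabilities are at least $1/16$. The constants of the preceding sections are thus uniform over $\mathcal H$.

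Let $(h_i,x_i)$ belong to round $i$. With the eligibility trace $z_u=\beta z_{u-1}+\phi_u$, we have $A_T=\sum_{u<T}(z_u-\gamma z_{u-1})\phi_u$ and $b_T=\sum_{u<T}z_ur_{u+1}$ (Osogami 2020, Theorem 1). From an idle start, the trace is $c_x$ in the second phase and $0$ otherwise. So round $i$ adds $(1+\gamma\beta)c_{x_i}^2$ to $A_T$ and $c_{x_i}$ to $b_T$. The long-run mean of $x_i$ is $p$. Hence, for all $\delta$ and $\rho$,

$$
\theta^\star=f(p)\equiv\frac{3+p}{(1+\gamma\beta)(5+3p)},\qquad f'<0,\quad f''>0.\tag{11}
$$

A round lasts four steps on average, and a complete round adds $4f'(p)(x_i-p)$ to $G_T$. When $\delta=0$, the $x_i$ are i.i.d., and therefore

$$
\sigma^2=4f'(p)^2(1-p^2).\tag{12}
$$

When $\delta=0$, the mean of any estimator with bounded $\tau$ is a polynomial in $p$, which $f$ is not. So none of Boyan's, Uncorrected, and Mixed LSTD(λ) is unbiased on $\mathcal H$.

Consider any feature-based estimator, with output $Y$. Under a steady-state start or an idle start, the sequence of phases is independent of $(h_i,x_i)_i$, and its law is free of the parameters. We may thus regard it as part of the randomization. We reveal $x_i$ when round $i$ enters its second phase, or at time $0$ if it has already done so. The number $\nu$ of signs revealed by step $\tau$ is then a randomized stopping time for $x_1,x_2,\dots$. The output $Y$ is a function of $x_1,\dots,x_\nu$ and the randomization.

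Let $\mathbb E_p$ denote expectation when $\delta=0$ and $|p|<\frac12$. Let

$$
\xi_i\equiv\frac{x_i-p}{1-p^2},\qquad S\equiv\sum_{i\le\nu}\xi_i .
$$

Then $|\xi_i|\le2$, and moving the mean of $x_i$ from $p$ to $p+\epsilon$ multiplies its likelihood by $1+\epsilon\xi_i$.

**Lemma 4.** *For small $\epsilon>0$, let $\mathbb E^\epsilon$ refer to a law under which $\nu<\infty$ almost surely and $x_i$ has conditional mean $p+\epsilon g_i^\epsilon(x_1,\dots,x_{i-1})$. Suppose that the $g_i^\epsilon$ are uniformly bounded and tend pointwise to $g_i$ as $\epsilon\to0$. If $\mathbb E_p\nu$, $\mathbb E_pY^2$, and $\sup_\epsilon\mathbb E^\epsilon Y^2$ are finite, then*

$$
\lim_{\epsilon\to0}\frac{\mathbb E^\epsilon Y-\mathbb E_pY}\epsilon=\mathbb E_p\Big[Y\sum_{i\le\nu}g_i\xi_i\Big].
$$

*Proof.* Let $L_n\equiv\prod_{i\le n}(1+\epsilon g_i^\epsilon\xi_i)$, so that $\mathbb E^\epsilon Y=\mathbb E_p[YL_\nu]$. Fix $n$ and let $L'\equiv L_{\nu\wedge n}$, which is at most $2$ for small $\epsilon$. Both $L_\nu$ and $L'$ are probability densities. The squared Hellinger distance is at most the Kullback-Leibler divergence, and $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$. With optional stopping, these give

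$$
\mathbb E_p\big(\sqrt{L_\nu}-\sqrt{L'}\big)^2\le-\mathbb E_p\Big[L'\sum_{n<i\le\nu}\log(1+\epsilon g_i^\epsilon\xi_i)\Big]\le C'\epsilon^2\,\mathbb E_p(\nu-n)_+ .
$$

Also, $\mathbb E_p[Y^2(\sqrt{L_\nu}+\sqrt{L'})^2]\le2\,\mathbb E^\epsilon Y^2+4\,\mathbb E_pY^2$. By the Cauchy-Schwarz inequality,

$$
|\mathbb E_p[Y(L_\nu-L')]|\le C''\epsilon\sqrt{\mathbb E_p(\nu-n)_+},
$$

where $C'$ and $C''$ do not depend on $n$ or $\epsilon$. By dominated convergence, $\mathbb E_p[Y(L'-1)]/\epsilon$ tends to $\mathbb E_p[Y\sum_{i\le\nu\wedge n}g_i\xi_i]$. Now let $n\to\infty$. Since $\mathbb E_p\nu<\infty$, the error term vanishes and the stopped sum converges in $L^2$. □

Suppose that $Y$ is unbiased on $\mathcal H$ and has bounded price there, so that the moment conditions of Lemma 4 hold. Varying $p$ with $\delta=0$ corresponds to $g_i\equiv1$, and gives

$$
\mathbb E_p[YS]=f'(p).\tag{13}
$$

Next we vary $\delta$, which leaves the target unchanged. The conditional mean of $x_i$ is $p+\delta\hat h_i$, where $\hat h_i\equiv\mathbb E[h_i\mid x_1,\dots,x_{i-1}]$. By Bayes' rule,

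$$
\hat h_{i+1}=\rho\,\frac{\hat h_i+\delta\xi_i}{1+\delta\hat h_i\xi_i}.\tag{14}
$$

**Theorem 3.** *Let the processes of $\mathcal H$ start idle with $h=+1$. For every $T$, a feature-based estimator that is unbiased on $\mathcal H$ has unbounded price on $\mathcal H$.*

*Proof.* Suppose that the price is bounded. Here $\hat h_1=1$ and $|\hat h_i|\le1$, and (14) gives $\hat h_i\to\rho^{i-1}$ as $\delta\to0$. Lemma 4 with $\epsilon=\delta$ gives

$$
\sum_{i\ge1}\rho^{i-1}\,\mathbb E_p[Y\xi_i1\{\nu\ge i\}]=0\qquad\text{for }0<\rho\le\tfrac12 .
$$

The coefficients of this power series are bounded, so all of them vanish. By $L^2$ convergence, they sum to $\mathbb E_p[YS]$. This contradicts (13), since $f'(p)\ne0$. □

### 3.5 Lookahead-variance tradeoff

In steady state, the hidden sign affects the data only through correlations. An unbiased estimator must then be orthogonal to the empirical autocorrelation at every lag. Yet the sum over all lags is the second-order score in $p$, to which the estimator must respond because $f''\ne0$. The proof below shows that only runs that continue far beyond step $T$ can reconcile the two requirements, and it bounds how rare such runs can be.

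**Theorem 4.** *Let the processes of $\mathcal H$ start in steady state, and let $T\ge C$. Suppose that a feature-based estimator is unbiased, with lookahead at most $\Lambda$ and excess at most $\Delta$ throughout $\mathcal H$, where $\Lambda,\Delta\ge1$. Then*

$$
\Lambda(\Lambda+\Delta)\ge\frac{c\,T}{\log^3T}.
$$

*In particular, its worst-case price is $\Omega(\sqrt T/\log^{3/2}T)$.*

*Proof.* We may assume $\Lambda\le\sqrt T$ and $\Delta\le T$, so that $\mathbb E_pY^2=O(1)$. The number of signs revealed by step $T$ is at most $T/3+2$, and its mean is at most $T/4+1$. Each further step reveals at most one sign. With $B\equiv\{\nu>T\}$ and $q(p)\equiv\Pr_p(B)$, it follows for $T\ge12$ that

$$
\mathbb E_p\nu\le T/4+2\Lambda,\qquad\mathbb E_p(\nu-T)_+\le\Lambda,\qquad q(p)\le2\Lambda/T.\tag{15}
$$

*Step 1: orthogonality to every lag.* Now $\hat h_1=0$. For $\delta\le\frac18$, induction in (14) gives $|\hat h_i|\le4\delta$, and $\hat h_i/\delta\to\sum_{l=1}^{i-1}\rho^l\xi_{i-l}$ as $\delta\to0$. Let $Q_l\equiv\sum_{l<i\le\nu}\xi_i\xi_{i-l}$, which has mean zero and second moment at most $16\,\mathbb E_p\nu$. Lemma 4 with $\epsilon=\delta^2$ gives $\sum_{l\ge1}\rho^l\,\mathbb E_p[YQ_l]=0$ for $0<\rho\le\frac12$. So every coefficient vanishes. In particular,

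$$
\mathbb E_p[(Y-f(p))\,Q]=0,\qquad Q\equiv\sum_{l=1}^{T-1}Q_l=\sum_{i\le\nu}\xi_iW_i,\tag{16}
$$

where $W_i$ is the sum of the $\xi_j$ over $\max(0,i-T)<j<i$.

*Step 2: the long runs contribute a constant.* Let $u(p)\equiv\mathbb E_p[Y1_{B^c}]$. Then $u(p+\epsilon)=\mathbb E_p[Y1_{B^c}\prod_{i\le\nu}(1+\epsilon\xi_i)]$ is a polynomial in $\epsilon$. On $B^c$, the sum $Q$ contains all pairs of indices, so it is the coefficient of $\epsilon^2$ in the product. The same argument applies to $1-q$. Hence

$$
2\,\mathbb E_p[(Y-f(p))\,Q\,1_{B^c}]=u''(p)+f(p)\,q''(p).
$$

Fix a smooth probability density $\chi$ with compact support in $(-\frac12,\frac12)$. By unbiasedness and (15), $|u(p)-f(p)|=|\mathbb E_p[Y1_B]|\le C\sqrt{q(p)}=O(T^{-1/4})$. Integrating by parts,

$$
\int\chi\,(u''+fq'')=\int\chi''u+\int(\chi f)''q=\int\chi f''+O(T^{-1/4}).
$$

By (11), this is at least a positive constant for large $T$. Together with (16), it shows that for some $p$,

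$$
\big|\mathbb E_p[(Y-f(p))\,Q\,1_B]\big|\ge c.\tag{17}
$$

We fix this $p$ and bound the two factors. By Hoeffding's inequality, there is a constant $K$ such that every sum $W$ of at most $T$ fixed distinct $\xi_j$ satisfies

$$
\Pr\nolimits_p(W^2>KT\log T)\le T^{-6}.\tag{18}
$$

*Step 3: the error is small on $B$.* Let $a\equiv4f'(p)(1-p^2)/T$. By Wald's identity, $\mathbb E_pS^2=\mathbb E_p\nu/(1-p^2)$. So (12), (13), and (15) give

$$
\mathbb E_p(Y-f(p)-aS)^2\le\frac{\sigma^2}T+\frac\Delta{T^2}-\frac{2\sigma^2}T+\frac{4\sigma^2\,\mathbb E_p\nu}{T^2}\le\frac{C(\Lambda+\Delta)}{T^2}.
$$

On $B$, split $S$ into $S_T\equiv\sum_{i\le T}\xi_i$ and $\sum_{T<i\le\nu}\xi_i$. By (15) and (18), $\mathbb E_p[S_T^21_B]\le C\Lambda\log T$. The second part has second moment at most $4\,\mathbb E_p(\nu-T)_+\le4\Lambda$. Since $a=O(1/T)$,

$$
\mathbb E_p[(Y-f(p))^21_B]\le\frac{C(\Lambda+\Delta)\log T}{T^2}.\tag{19}
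$$

*Step 4: $Q$ is small on $B$.* On $B$, the terms of $Q$ with $i\le T$ sum to $\frac12(S_T^2-\sum_{i\le T}\xi_i^2)$. By (15) and (18), this part has second moment at most $C(T\log T)^2q(p)+C\le C\Lambda T\log^2T$ on $B$.

The terms with $T<i\le\nu$ are martingale differences, so their sum has second moment at most $4\sum_{i>T}\mathbb E_p[W_i^21\{\nu\ge i\}]$. The event $\{\nu>i-T\}$ contains $\{\nu\ge i\}$ and is independent of $W_i$. Since $W_i^2\le4T^2$, (18) gives

$$
\mathbb E_p[W_i^21\{\nu\ge i\}]\le KT\log T\,\Pr\nolimits_p(\nu\ge i)+4T^{-4}\Pr\nolimits_p(\nu>i-T).
$$

By (15), the sum over $i>T$ is at most $C\Lambda T\log T$. Therefore

$$
\mathbb E_p[Q^21_B]\le C\Lambda T\log^2T.\tag{20}
$$

Applying the Cauchy-Schwarz inequality to (17), with (19) and (20), gives $c^2\le C\Lambda(\Lambda+\Delta)\log^3T/T$. □

Theorem 2 attains $\Lambda(\Lambda+\Delta)=O(T)$ for every $1\le\Lambda\le\sqrt T$, so the whole tradeoff is tight up to the logarithmic factor. The proof uses the values of $\Lambda$ and $\Delta$ only at $\delta=0$, and needs merely bounded variance elsewhere. The price is thus paid even on processes where the hidden sign has no effect on the data.

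## 4 Conclusion

The bounded price of unbiasedness in a stateless process extends to all finite ergodic processes, features, and λ, provided that the learner can recognize its initial state. It does not extend to estimators that see only what LSTD(λ) sees. For them, the worst-case price is of order $\sqrt T$, up to a logarithmic factor, in steady state, and it is infinite from a fixed start.

Our estimators establish these rates but are not tuned for practice. In particular, the shuffled estimator stores the trajectory, uses $T^2$ replicas, and may have large constants. Future work includes finding a recursive estimator with bounded price and closing the logarithmic gap. The value functions in $\mathcal H$ are not linear in the feature, so our lower bounds also leave open the price for a feature-based learner that knows the value function to be linear.
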